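# Post-Processing Is Worst-Case Optimal for Equalized Odds in Log Loss Classification, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fair classifiers build their constraints into training in order to improve on post-processing an unconstrained model. We determine how much an efficient method can gain this way in the worst case. The criterion is equalized odds or equalized opportunity, for decisions drawn from predicted probabilities, and the benchmark is the log loss of the best fair logistic regression model. For a binary label and disjoint, observed groups, post-processing logistic regression comes within a factor $1/p$ of the benchmark, where $p$ is the smallest share of a group within a constrained class. Assuming the hardness of learning with errors (LWE), no polynomial-time learner guarantees a smaller factor, whatever form its predictor takes. For two groups of equal size in each class, the optimal factor is thus exactly 2. For any fixed family of overlapping groups we reach the same conclusion, up to an additive term proportional to the base rate, with $p$ replaced by a halfspace depth of the family. Our hard populations have one very rare class, and the optimal factor at a fixed base rate remains open.

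## Introduction

Equalized odds and equalized opportunity (Hardt, Price, and Srebro 2016) ask that a classifier's error rates agree across groups. Without these requirements, logistic regression is a convex problem. With them, its feasible set is non-convex, and it is unclear how close an efficient learner can come to the best fair model.

*Post-processing methods* fit an unconstrained model and then adjust its outputs for each group (Hardt, Price, and Srebro 2016; Pleiss et al. 2017). Woodworth et al. (2017) showed that the result can be much worse than the best fair model in the class, and concluded that fairness must enter training. *In-processing methods* follow this advice, each with a limitation. Some use local search or a proxy for the constraint (Zafar et al. 2017; Bechavod and Ligett 2017; Taskesen et al. 2020). Others have global guarantees but need an agnostic learning oracle for the benchmark's predictions (Agarwal et al. 2018; Hu et al. 2023). In a large empirical comparison, Cruz and Hardt (2024) found that such methods did not improve on post-processing.

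The robust log-loss game of Rezaei et al. (2020) comes close to settling the matter. It is convex and keeps the exact constraint. As we note below, its value is at most the loss of every fair logistic model. However, its solution is conditioned on the true label, which an approximate inference step must then remove. We ask what any efficient method must lose by not knowing that label.

Assuming LWE, we determine the best approximation ratio that a polynomial-time learner can guarantee over all base rates and feature distributions (Theorem 5).

- For disjoint groups, it is exactly $1/p$, where $p$ is the smallest share of a group within a constrained class.
- For any number of separately protected $k$-valued attributes that are independent and uniform within each class, it is exactly $k$.
- For an arbitrary fixed family of groups, it is the reciprocal of a variant of Tukey's halfspace depth, if an additive term proportional to the base rate is allowed.

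In each case, ordinary logistic regression followed by post-processing attains the ratio. For equalized opportunity it suffices to truncate the probabilities from above, in a way that does not depend on the label. The lower bounds apply to every efficiently computable predictor, including ensembles and neural networks.

The closest earlier result is Woodworth et al.'s hardness theorem, which builds on Daniely (2016). It concerns hinge loss with a constraint on the sign of the score, and it excludes small additive error under an assumption about random XOR formulas. It has no matching algorithm. We borrow its device of pairing a hard group with a group whose features reveal the label. We also borrow polynomial feature maps of lattice ciphertexts from work on halfspaces (Klivans and Sherstov 2009; Diakonikolas et al. 2022; Tiegel 2023). Such maps produce very large scores, which log loss punishes. Our construction makes their cost negligible, and this is what yields the exact constant. To our knowledge, no optimal approximation ratio was previously known for this problem.

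## Background

### Measures of fairness

A population is a distribution of $(X,A,Y)$. The features satisfy $X\in\mathbb R^d$ and $\|X\|_2\le1$, and the label is $Y\in\{0,1\}$. The protected attribute $A$ lies in a finite set $\mathcal A$ and is observed in both training and testing. We write $\pi=P(Y=1)\in(0,1)$ for the *base rate* and $\nu_y$ for the law of $A$ given $Y=y$.

The protected groups form a nonempty family $\mathcal G$ of nonempty proper subsets of $\mathcal A$. We speak of *disjoint groups* when $\mathcal G$ consists of all singletons. Throughout, $\mathcal G$, $\nu_0$ and $\nu_1$ are fixed, and both laws have positive rational entries.

A predictor $g(x,a)\in[0,1]$ gives the probability of a positive decision. Its true and false positive rates at the value $a$ are
$$r_a(g)=\mathbb E[g\mid A=a,Y=1],\qquad f_a(g)=\mathbb E[g\mid A=a,Y=0].$$

**Definition 1.** A predictor satisfies **Equalized Opportunity** if
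$$\mathbb E[g\mid A\in G,Y=y]=\mathbb E[g\mid Y=y]\quad\text{for all }G\in\mathcal G\tag{1}$$
holds for $y=1$. It satisfies **Equalized Odds** if (1) holds for both labels. It is **$\epsilon$-fair** for a criterion if the required equalities hold to within $\epsilon$.

### Log loss and the best fair logistic model

The log loss is $L(g)=\mathbb E[-Y\log g-(1-Y)\log(1-g)]$. Let $\sigma(t)=1/(1+e^{-t})$ and $h_\theta(x)=\sigma(\theta^\top x)$. For a given criterion and norm bound $B\ge1$, the benchmark is
$$\mathrm{OPT}=\min\{L(h_\theta):\ \|\theta\|_2\le B,\ h_\theta\text{ satisfies the criterion}\}.$$
The choice $\theta=0$ is always feasible. The features may encode $A$ and its interactions, so group-specific models are included.

**Definition 2.** An **efficient learner** receives $d,B,\pi$, an accuracy $\epsilon\in(0,1)$, and independent examples. It runs in time polynomial in $d$, $B$, $1/\epsilon$, $1/(\pi(1-\pi))$ and the bit length of its inputs. It may output any predictor that can be evaluated in such time.

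The learner has **asymptotic ratio** $\rho$ if there is a constant $K$ such that, on every population with the given $\nu_0,\nu_1$, with probability at least $2/3$ its output is $\epsilon$-fair and
$$L(g)\le\rho\,\mathrm{OPT}+K\pi+\epsilon.\tag{2}$$
It has **ratio** $\rho$ if this holds with $K=0$.

The asymptotic ratio is informative when positives are rare, since the best constant predictor then has loss about $\pi\log(1/\pi)$.

### The robust log-loss predictor

On a training sample, Rezaei et al. (2020) choose a fair predictor $\mathbb P(\hat y\mid x,a,y)$ that minimizes the worst-case log loss. The worst case is over relabelings $\mathbb Q$ with $\mathbb E_{\mathbb Q}[\hat YX]=\mathbb E[YX]$.

A logistic model has loss $\log(1+e^{\theta^\top x})-\hat y\,\theta^\top x$, so its expected loss is the same under all these relabelings. The value of the game is therefore at most the training loss of every fair logistic model. This is an instance of the indistinguishability argument of Gopalan et al. (2023). For demographic parity, the solution ignores $y$ and can be deployed. For the criteria of Definition 1, it truncates a logistic model at levels that depend on $y$, so it is not a predictor in our sense.

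### Learning with errors

**Assumption 1 (LWE).** There are a polynomially bounded modulus $q=q(n)\ge5$ and a distribution of integer errors $e$ with $P(|e|\ge q/5)=n^{-\omega(1)}$ for which the following holds. Draw a secret $s$ uniformly from $\mathbb Z_q^n$. No polynomial-time algorithm distinguishes, with constant advantage, independent samples $(v,\langle v,s\rangle+e \bmod q)$ with $v$ uniform in $\mathbb Z_q^n$ from uniform samples in $\mathbb Z_q^{n+1}$.

This is the standard decision form of LWE. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev 2009). Only our lower bounds use it.

## Formulation and Algorithms

### The depth of a family of groups

Let $V\subseteq\mathbb R^{\mathcal A}$ be the span of the centered indicators $\mathbf 1_G-\nu_1(G)$ for $G\in\mathcal G$. Call $R\in\mathbb R^{\mathcal A}$ *balanced* if $\mathbb E_{\nu_1}[zR]=0$ for all $z\in V$. A predictor satisfies equalized opportunity exactly when its vector of true positive rates is balanced.

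Suppose a balanced $R\ge0$ vanishes wherever some $z\in V$ is negative. Then it also vanishes wherever $z$ is positive. The next definition measures how far poor performance can spread in this way.

**Definition 3.** The **depth** of the family is
$$D=\min_{z\in V\setminus\{0\}}\frac{\nu_1(z<0)}{\nu_1(z\ne0)},\qquad\text{and we write }\kappa=1/D.$$

This is the halfspace depth (Tukey 1975) of the mean group-membership vector, except that points on the cutting hyperplane are discarded. Every nonzero $z\in V$ has mean zero and so takes both signs. Hence $2\le\kappa<\infty$.

The following structure lets us remove the additive term from (2).

**Definition 4.** A **$p$-partition** for class $y$ is a partition of $\mathcal A$ into blocks with two properties under $\nu_y$. Membership in each $G\in\mathcal G$ is independent of the block, and each value has conditional probability at least $p$ within its block.

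Three families illustrate these definitions.

1. *Disjoint groups.* Here $V$ contains every mean-zero vector, so $D=\min_a\nu_1(a)$. The partition with a single block is a $p$-partition for class $y$ with $p=\min_a\nu_y(a)$.
2. *Separately protected attributes.* Let $\mathcal A=\mathbb Z_k^j$ with $k\ge2$, let both laws be uniform, and let the groups be the sets $\{a:a_i=u\}$. Each orbit $\{a+t\mathbf 1:t\in\mathbb Z_k\}$ meets each group once, so the orbits form a $(1/k)$-partition for both classes. Taking $z=1/k-\mathbf 1_G$ gives $\kappa\ge k$.
3. *Intersections of $\ell$ attributes.* Let $\nu_1$ be uniform on $\{0,1\}^j$, and protect all conjunctions of $\ell\le j$ attribute values. Then $V$ consists of the mean-zero polynomials of degree at most $\ell$. Each nonzero one is negative with probability at least $e^{-2\ell}/4$ (O'Donnell 2014, Theorem 9.24). With $z=2^{-\ell}-\mathbf 1_G$ for the other direction, we get $2^\ell\le\kappa\le4e^{2\ell}$ for every $j$.

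### Enforcing equalized opportunity

In the next two theorems, $h$ is any predictor with values in $(0,1)$ and finite loss. The constant $K$ depends only on $\mathcal G,\nu_0,\nu_1$. All proofs appear in the supplementary material.

**Theorem 1.** There are caps $\tau_a\in(0,1]$ such that $g(x,a)=\min\{h(x,a),\tau_a\}$ satisfies equalized opportunity and
$$L(g)\le\kappa L(h)+K\pi.$$
If class 1 has a $p$-partition, the caps can instead be chosen so that $L(g)\le L(h)/p$.

When $h$ is logistic, $g$ has the form of the upper truncation in Rezaei et al.'s predictor. Their predictor also raises some probabilities, which is costly if the example turns out to be negative. A cap never increases the loss on a negative example, so it can be applied without knowing the label.

### Enforcing equalized odds

For equalized odds we mix $h$ with constant predictors, as in Hardt, Price, and Srebro (2016). Our contribution here is the bound on the log loss.

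**Theorem 2.** There are $\alpha_a,\beta_a\ge0$ with $\alpha_a+\beta_a\le1$ such that $g(x,a)=\alpha_a+\beta_ah(x,a)$ satisfies equalized odds and
$$L(g)\le\kappa L(h)+K\pi.$$
If some partition is a $p$-partition for both classes, the coefficients can instead be chosen so that $L(g)\le L(h)/p$.

### Learning

Our learner fits logistic regression with no fairness constraint, so the optimal loss of this first stage is at most $\mathrm{OPT}$. It then applies Theorem 1 or 2 on a fresh sample.

**Theorem 3.** For either criterion, post-processing logistic regression gives an efficient learner with asymptotic ratio $\kappa$. If some partition is a $p$-partition for every constrained class, it gives an efficient learner with ratio $1/p$.

## Optimality

Theorem 3 never uses the fairness of the benchmark. One might expect a method that does use it to achieve a better guarantee. Under LWE, no efficient method does.

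### An illustrative population

Take two groups of equal size and a small base rate $\pi$. In the first group the features reveal the label, and in the second they are independent of it. A predictor with small loss must have a true positive rate of roughly $\pi$ in the second group. Fairness imposes the same rate on the first. Every positive example then costs about $\log(1/\pi)$, which doubles the unconstrained loss.

Now suppose a tiny fraction of the second group carries an encryption of its label in place of random features. No efficient learner can notice the change. Yet a logistic model whose weights depend on the secret key can recognize a $\pi^{\gamma}$ fraction of that group's positives, for an arbitrarily small fixed $\gamma>0$. This barely changes the second group's loss. It does, however, permit a true positive rate of order $\pi^\gamma$ in the first group, at a cost of only about $\gamma\log(1/\pi)$ per positive example. The factor of two almost disappears.

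### The lower bound

**Theorem 4.** Assume LWE, and fix any $\mathcal G,\nu_0,\nu_1$. For either criterion, no efficient learner has an asymptotic ratio smaller than $\kappa$. This holds even if the learner need only be $\epsilon$-fair for equalized opportunity, while the benchmark must satisfy equalized odds.

For disjoint groups, the proof uses fairness only to show that if one true positive rate is small, then all are. The bound therefore persists if these rates need only agree up to a constant factor, as in a four-fifths rule.

Combining the upper and lower bounds gives our main result.

**Theorem 5.** Assume LWE. The following values are optimal among all efficient learners, and post-processing logistic regression attains each of them.

1. For disjoint groups, the ratio $1/\min_a\nu_1(a)$ for equalized opportunity, and the ratio $1/\min_{a,y}\nu_y(a)$ for equalized odds.
2. For separately protected $k$-valued attributes that are independent and uniform within each class, the ratio $k$ for either criterion.
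3. For every family of groups, the asymptotic ratio $1/D$ for either criterion.

In particular, the guarantee enjoyed by the label-conditioned robust predictor cannot survive inference. Any efficient procedure that removes the label and remains fair loses these factors on some populations.

## Conclusions and Future Work

We have determined, under LWE, how closely a polynomial-time learner can approach the log loss of the best logistic model satisfying equalized odds or equalized opportunity. The answer depends only on the composition of the groups, and post-processing attains it.

This is a worst-case statement, and it leaves room for in-processing to help on particular populations. In our hard populations, the frequency of one class and the tolerance $\epsilon$ are inverse polynomial in the dimension. The benchmark's detection rate on that class is also small, though polynomially larger than an efficient learner's at comparable loss. We have not determined the optimal ratio at a fixed base rate or with a fixed additive fairness tolerance. We also do not know for which overlapping families the term $K\pi$ is necessary.

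# Supplementary Materials

## Appendix A. Proofs

Let $L_{a,y}(g)$ be the expected loss given $A=a$ and $Y=y$, and let $L_y(g)=\sum_a\nu_y(a)L_{a,y}(g)$. Then $L=\pi L_1+(1-\pi)L_0$. By Jensen's inequality, every predictor satisfies
$$L_{a,1}\ge\log\frac1{r_a},\qquad L_{a,0}\ge\log\frac1{1-f_a}\ge f_a.\tag{3}$$
We write $m=|\mathcal A|$ and $x\vee y=\max\{x,y\}$.

### Two lemmas

**Lemma 1.** Let $W\in(0,1)$ be a random variable with mean $r$. Let $W'$ be either $\alpha+\beta W$ with $\alpha,\beta\ge0$, or $\min\{W,\tau\}$. If $W'$ has mean $R>0$, then
$$\mathbb E[-\log W']\le\mathbb E[-\log W]+\log(r/R).$$

*Proof.* In the affine case, $W'/R$ is a convex combination of $1$ and $W/r$, with weight $\beta r/R$ on the latter. By convexity,
$$\mathbb E[-\log(W'/R)]\le\frac{\beta r}{R}\,\mathbb E[-\log(W/r)]\le\mathbb E[-\log(W/r)].$$
The last step uses that the final expectation is nonnegative, by Jensen's inequality.

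In the other case, $W'$ minimizes $-\log w+w/\tau$ over $0<w\le W$. Compare it with $w=RW/r$, which is feasible because $R\le r$. Both choices have mean $R$, so the linear terms cancel in expectation. ∎

**Lemma 2.** There is a constant $K_0$, depending only on $\mathcal G$ and $\nu_1$, with the following property. For every $r\in[0,1]^{\mathcal A}$ there is a balanced $R$ with $0\le R\le r$ such that, for all $\omega\in[0,1)$,
$$\mathbb E_{\nu_1}\log\frac1{R\vee\omega}\le\kappa\,\mathbb E_{\nu_1}\log\frac1{r\vee\omega}+K_0.\tag{4}$$

*Proof.* We first show that for each $S\subseteq\mathcal A$ there is a balanced $w_S\in[0,1]^{\mathcal A}$ that vanishes on $S$ and satisfies
$$\nu_1(w_S=0)\le\kappa\,\nu_1(S).\tag{5}$$

Tucker's theorem (1956) states that for every subspace $U\subseteq\mathbb R^m$ there are nonnegative vectors $w\in U$ and $w'\in U^\perp$ with $w+w'>0$ in every coordinate. By rescaling coordinates, it also holds for the inner product weighted by $\nu_1$.

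Let $U$ consist of the balanced vectors that vanish on $S$. Then $U^\perp$ is the sum of $V$ and the space of vectors supported on $S$, so $w'$ agrees outside $S$ with some $z\in V$. Consequently,
$$\{z<0\}\subseteq S,\qquad\{w=0\}\setminus S\subseteq\{z>0\}.$$
Definition 3 gives $\nu_1(z>0)\le(\kappa-1)\nu_1(z<0)$, and this is also true when $z=0$. Thus (5) holds, with $w_S$ a positive multiple of $w$.

Let $\gamma\in(0,1]$ be $1/m$ times the smallest positive entry among all the vectors $w_S$. Summing over the distinct values $v$ of $r$, put
$$R=\frac1m\sum_v v\,w_{\{r<v\}}.$$
This vector is balanced. The term for $v$ vanishes at $a$ unless $v\le r_a$, so $R\le r$.

We claim that for every $t\in(0,1]$,
$$\nu_1(R<\gamma t)\le\kappa\,\nu_1(r<t).\tag{6}$$
This is immediate if $r<t$ everywhere. Otherwise, let $v$ be the least value of $r$ that is at least $t$. Then $\{r<v\}=\{r<t\}$, so $R\ge\gamma t$ wherever $w_{\{r<t\}}>0$. Now (5) gives (6).

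Integrating (6) against $dt/t$ over $(\omega,1]$ yields
$$\mathbb E_{\nu_1}\log^+\frac1{(R/\gamma)\vee\omega}\le\kappa\,\mathbb E_{\nu_1}\log\frac1{r\vee\omega}.$$
Since $R\vee\omega\ge\gamma\,((R/\gamma)\vee\omega)$, inequality (4) follows with $K_0=\log(1/\gamma)$. ∎

### Proof of Theorem 1

Let $r_a=r_a(h)>0$, and let $R$ be balanced with $0<R\le r$. By continuity, there are caps $\tau_a\in(0,1]$ for which $g=\min\{h,\tau_a\}$ has $r_a(g)=R_a$. This predictor satisfies equalized opportunity. Since $g\le h$, we have $L_0(g)\le L_0(h)$. Lemma 1 gives
$$L_1(g)\le L_1(h)+\mathbb E_{\nu_1}\log(r/R).$$

For the first bound, take $R$ from Lemma 2 and set $\omega=0$. The right side of (4) is finite, so $R>0$. By (4) and (3),
$$\mathbb E_{\nu_1}\log(r/R)\le(\kappa-1)\,\mathbb E_{\nu_1}\log(1/r)+K_0\le(\kappa-1)L_1(h)+K_0.$$
Hence $L(g)\le\kappa L(h)+K_0\pi$.

For the second bound, let $R$ equal the minimum of $r$ on each block. A vector that is constant on blocks is balanced, because group membership is independent of the block. Suppose the minimum on a block $C$ is attained at $a^*$. By (3),
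$$\sum_{a\in C}\nu_1(a)\log\frac{r_a}{r_{a^*}}\le\big(\nu_1(C)-\nu_1(a^*)\big)\log\frac1{r_{a^*}}\le\Big(\frac1p-1\Big)\nu_1(a^*)L_{a^*,1}(h).\tag{7}$$
Summing over blocks gives $L_1(g)\le L_1(h)/p$, and so $L(g)\le L(h)/p$. ∎

### Proof of Theorem 2

Write $r_a,f_a\in(0,1)$ for the rates of $h$.

*The bound for a $p$-partition.* Fix a block, and let $R$ be the minimum of $r_a$ and $F$ the maximum of $f_a$ on it.

If $R>F$, put $\beta_a=(R-F)/(r_a-f_a)\in(0,1]$ and $g=F+\beta_a(h-f_a)$. This predictor has rates $R$ and $F$ at every value in the block. Moreover,
$$g=(F-\beta_af_a)+\beta_ah,\qquad 1-g=\big((1-R)-\beta_a(1-r_a)\big)+\beta_a(1-h),$$
and both constant terms are nonnegative. Applying Lemma 1 to $h$ on positives and to $1-h$ on negatives gives
$$L_{a,1}(g)\le L_{a,1}(h)+\log\frac{r_a}R,\qquad L_{a,0}(g)\le L_{a,0}(h)+\log\frac{1-f_a}{1-F}.\tag{8}$$

If $R\le F$, put $g\equiv R$ on the block. Its two losses are $-\log R$ and $-\log(1-R)\le-\log(1-F)$, so (8) follows from (3).

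In both cases the rates are constant on each block, so $g$ satisfies equalized odds. Applying the computation (7) to each class gives $L_y(g)\le L_y(h)/p$ for $y=0,1$.

*The general bound.* If $\pi>1/4$, the constant predictor $1/2$ has loss $\log2\le3\pi$. So assume $\pi\le1/4$. Define
$$c_a=\min\{1,\pi/f_a\},\qquad J_a=c_a\max\{r_a-f_a,0\}.$$
Apply Lemma 2 to $J$ to obtain a balanced $R$ with $0\le R\le J$. Put
$$g=\pi+\beta_a(h-f_a),\qquad\beta_a=\frac{c_aR_a}{2J_a},$$
with $\beta_a=0$ when $J_a=0$.

Since $\beta_a\le c_a/2$, the constant term $\alpha_a=\pi-\beta_af_a$ is positive, and $\alpha_a+\beta_a\le3/4$. The false positive rates of $g$ all equal $\pi$. Its true positive rates form the balanced vector $\pi+R/2$. Thus $g$ satisfies equalized odds.

On negatives, $-\log(1-t)\le2t$ for $0\le t\le3/4$, so $L_0(g)\le2\pi$.

On positives, we use two inequalities: $\pi+R_a/2\ge(R_a\vee\pi)/2$, and $c_ar_a\le J_a+\pi\le2(J_a\vee\pi)$. Lemma 1, followed by (4) with $\omega=\pi$, gives
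$$L_1(g)\le L_1(h)+\mathbb E_{\nu_1}\log r+\kappa\,\mathbb E_{\nu_1}\log\frac2{cr}+K_0+\log2.$$
With $K_1=K_0+(\kappa+1)\log2$, inequality (3) turns this into
$$L_1(g)\le\kappa L_1(h)+\kappa\,\mathbb E_{\nu_1}\log(1/c)+K_1.$$

It remains to bound the middle term. Let $\mu=\frac34\min_a\nu_0(a)$. Then $\log(1/c_a)\le\mu f_a/\pi+\log(1/\mu)$ and $\mu\nu_1(a)\le(1-\pi)\nu_0(a)$. Since $f_a\le L_{a,0}(h)$,
$$\pi\,\mathbb E_{\nu_1}\log(1/c)\le(1-\pi)L_0(h)+\pi\log(1/\mu).$$
Altogether, $L(g)\le\kappa L(h)+\big(K_1+\kappa\log(1/\mu)+2\big)\pi$. ∎

### Proof of Theorem 4

Suppose an efficient learner satisfies (2) with $0\le\rho<\kappa$ and some $K$. We use it to break LWE.

**Parameters.** Let $z\in V$ attain the depth, and let $N=\{z<0\}$, so that $\nu_1(z\ne0)=\kappa\,\nu_1(N)$. For LWE dimension $n$, put
$$M=nq^2,\qquad\delta=\frac1{nM^2}.$$
Choose a constant $c_0$ with $4nM^3\le n^{c_0}$ for all large $n$. Then choose a positive integer $c$ with
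$$\rho\,\big(\nu_1(N)+c_0/c\big)<\kappa\,\nu_1(N).\tag{9}$$
Set $\pi=\epsilon=n^{-c}$ and $\Lambda=\log(1/\pi)$. Asymptotic notation refers to $n\to\infty$ and is uniform in the secret.

**The population.** We are given samples $(v,b)$ that come either from LWE or from the uniform distribution. Represent all residues by integers in $\{0,\dots,q-1\}$.

Draw $Y$ with base rate $\pi$, and draw $A$ from $\nu_Y$. The feature vector consists of three indicator coordinates and one further block. Entries not mentioned below are zero.

- If $A\notin N$, set the first indicator when $Y=1$ and the second when $Y=0$.
- If $A\in N$, then with probability $1-\delta$ set the third indicator.
- If $A\in N$, then with the remaining probability $\delta$ take a fresh sample $(v,b)$ and let $b'=b+(1-Y)\lfloor q/2\rfloor\bmod q$. Fill the block with all monomials of degree at most two in $(v,b')$, including the constant. We call this an *encrypted* example.

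Finally, divide all features by a fixed integer of size $\mathrm{poly}(n)$ so that $\|X\|_2\le1$. The dimension is $O(n^2)$.

**Step 1: with LWE samples, a fair logistic model has small loss.** Fix the secret $s$. On encrypted examples, let $T=b'-\langle v,s\rangle$, computed over the integers. It lies in a fixed set of at most $M$ consecutive integers, and
$$T\equiv e+(1-Y)\lfloor q/2\rfloor\pmod q.$$

For large $n$, we have $|e|<q/5$ with probability at least $1/2$. By the pigeonhole principle, some value $t^*$ that is congruent to an integer of magnitude less than $q/5$ satisfies
$$P(T=t^*\mid Y=1,\text{ encrypted})\ge\frac1{2M}.$$
When $Y=0$, the event $T=t^*$ forces $|e|\ge q/5$. Otherwise $\lfloor q/2\rfloor$ would be congruent to an integer of magnitude less than $2q/5\le\lfloor q/2\rfloor$, which is impossible. Hence, for large $n$,
$$P(T=t^*\mid Y=0,\text{ encrypted})\le\pi.$$

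Give encrypted examples the score $-\Lambda(T-t^*)^2$, and give the third indicator the score $-\Lambda$. These scores are linear in the features, with coefficients of size $\mathrm{poly}(n)$. The resulting rates at $a\in N$ do not depend on $a$. Call them $R$ and $F$.

Each of these scores is at most $-\Lambda$, except that it equals $0$ when $T=t^*$. Since $\pi/2\le\sigma(-\Lambda)\le\pi$,
$$n^{-c_0}\le\frac{\delta}{4M}\le R\le\frac12,\qquad\frac\pi4\le F\le2\pi.$$

Give the first two indicators the scores $\sigma^{-1}(R)$ and $\sigma^{-1}(F)$, which have magnitude $O(\log n)$. We obtain a logistic model $h^*$ whose norm is at most some $B=\mathrm{poly}(n)$ that does not depend on $s$. It has rates $R$ and $F$ at every $a\in\mathcal A$, so it satisfies equalized odds exactly.

All its predictions are at most $1/2$, so $L_0(h^*)\le2F\le4\pi$. For $a\notin N$,
$$L_{a,1}(h^*)=\log(1/R)\le(c_0/c)\Lambda.$$
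For $a\in N$, we use $-\log\sigma(-t)\le t+\log2$ for $t\ge0$, together with $(T-t^*)^2\le M^2$, to get
$$L_{a,1}(h^*)\le(1+\delta M^2)\Lambda+\log2=(1+o(1))\Lambda.$$
Thus, for either criterion,
$$\mathrm{OPT}\le\big(\nu_1(N)+c_0/c+o(1)\big)\pi\Lambda.\tag{10}$$

**Step 2: a fair predictor that learns nothing on $N$ has large loss.** Let $g$ be $\pi$-fair for equalized opportunity, and suppose that
$$r_a(g)\le f_a(g)+\pi\quad\text{for all }a\in N.\tag{11}$$
We claim that
$$L(g)\ge\big(\kappa\,\nu_1(N)-o(1)\big)\pi\Lambda.\tag{12}$$

Since $\kappa\,\nu_1(N)\le1$, we may assume $L(g)\le\pi\Lambda$. By (3), we have $(1-\pi)\nu_0(a)f_a(g)\le\pi\Lambda$. Then (11) gives $r_a(g)=O(\pi\Lambda)$ on $N$.

Fairness gives $|\mathbb E_{\nu_1}[(\mathbf 1_G-\nu_1(G))\,r(g)]|\le\pi$ for each group $G$. The vector $z$ is a fixed linear combination of these centered indicators, so $|\mathbb E_{\nu_1}[z\,r(g)]|=O(\pi)$. Therefore
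$$\sum_{a:\,z_a>0}\nu_1(a)z_a\,r_a(g)\le\sum_{a\in N}\nu_1(a)|z_a|\,r_a(g)+O(\pi)=O(\pi\Lambda).$$
It follows that $r_a(g)=O(\pi\Lambda)$ whenever $z_a\ne0$. Applying (3) again,
$$L(g)\ge\pi\,\nu_1(z\ne0)\big(\Lambda-\log\Lambda-O(1)\big),$$
which proves (12).

**Step 3: the distinguisher.** Run the learner on the population above, rejecting if it or its output exceeds the time bound. All its parameters are polynomial in $n$. For each $a\in N$, estimate $r_a(g)-f_a(g)$ for its output $g$ from $O(\pi^{-2})$ fresh examples of each label. With probability at least $0.99$, all estimates are accurate to within $\pi/3$. Accept if some estimate exceeds $\pi/2$.

With LWE samples, the learner succeeds with probability at least $2/3$. Since $K\pi+\epsilon=o(\pi\Lambda)$, relations (2), (9) and (10) show that a successful output violates (12) for large $n$. It therefore violates (11), and we accept with probability at least $0.65$.

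With uniform samples, $X$ is independent of $Y$ given $A=a$, for each $a\in N$. Every predictor then has $r_a=f_a$ on $N$, and we accept with probability at most $0.01$. This contradicts Assumption 1. ∎

### Proof of Theorem 5

The upper bounds follow from Theorem 3 and the first two examples after Definition 4.

A learner with ratio $\rho$ also has asymptotic ratio $\rho$. Theorem 4 therefore gives the lower bound in part 3, the bound $k$ in part 2, and the bound $1/\min_a\nu_1(a)$ for both criteria in part 1.

Finally, the substitutions $Y\mapsto1-Y$, $g\mapsto1-g$ and $\theta\mapsto-\theta$ preserve equalized odds, log loss and efficiency, and they exchange $\nu_0$ with $\nu_1$. So the ratio for equalized odds is also at least $1/\min_a\nu_0(a)$. ∎

## Appendix B. Optimization Details

### Proof of Theorem 3

Let $(\rho,K)$ be the constants in the relevant bound of Theorem 1 or 2, with $K=0$ for a $p$-partition. Put $\epsilon_1=\epsilon/(2\rho+3)$. The learner has three steps.

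1. Minimize the logistic loss over $\|\theta\|_2\le B$ by projected stochastic gradient descent. The loss is convex and 1-Lipschitz in $\theta$. So $O(B^2/\epsilon_1^2)$ examples yield $h$ with $L(h)\le\mathrm{OPT}+\epsilon_1$, with probability at least $0.9$. Within this error we may round the values of $h$ to rationals in $(0,1)$ with $O(B+\log(1/\epsilon_1))$ bits.

2. Draw $n_0$ fresh examples from each of the $2m$ cells $(a,y)$. With probability at least $0.9$, this takes $O(n_0/(\pi(1-\pi)))$ draws, and we stop if it takes more. Let $\widetilde P$ give each cell its true probability, spread uniformly over its examples. Apply Theorem 1 or 2 to $h$ under $\widetilde P$ to obtain $g$.

3. Output $g'=(1-\epsilon_1)g+\epsilon_1/2$.

The second step takes polynomial time. The vectors $w_S$ of Lemma 2 can be chosen rational and depend only on the fixed data. The affine coefficients have explicit formulas, and each cap is found by sorting the values of $h$ in one cell.

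Write $\widetilde L$ for the loss under $\widetilde P$. The predictor $g'$ is exactly fair under $\widetilde P$, and
$$\widetilde L(g')\le\widetilde L(g)+2\epsilon_1\le\rho\,\widetilde L(h)+K\pi+2\epsilon_1.$$

Condition on $h$. For each $a$, the predictor $g'$ belongs to a family with at most two parameters in $[0,1]$. Its values and losses are bounded by $\log(2/\epsilon_1)$ and are $O(1/\epsilon_1)$-Lipschitz in these parameters. The loss of $h$ is bounded by $O(B+\log(1/\epsilon_1))$.

Apply Hoeffding's inequality with a union bound over a grid of parameters. For some $n_0=\mathrm{poly}(B,1/\epsilon_1)$, with probability at least $0.9$, all cell rates and cell losses of $h$ and $g'$ are within $\epsilon_1$ of their population values.

Hence, with probability at least $0.7$, the output is $2\epsilon_1$-fair and
$$L(g')\le\rho\,(\mathrm{OPT}+2\epsilon_1)+K\pi+3\epsilon_1=\rho\,\mathrm{OPT}+K\pi+\epsilon.\qquad∎$$
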